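# How much noise is needed to estimate a constant volatility from rounded prices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian log price with constant volatility $\sigma$ is observed at $n$ equidistant times in $[0,1]$, after perturbation by Gaussian noise of standard deviation $\gamma\le1$ and rounding to a fixed tick. Li and Mykland found that the target of the two scales realized volatility diverges in this model as $\gamma\to0$. We determine what an arbitrary estimator can achieve. If $\gamma$ is known, the minimax rate for $\sigma$, on the event that the latent price reaches a rounding boundary, is $\min\{1,\max(n^{-1/4},n^{-5/4}\gamma^{-2})\}$, uniformly in $\gamma$. Consistency on this event is therefore possible exactly when $n^{5/8}\gamma\to\infty$. Noise of smaller order than $n^{-5/8}$ cannot be distinguished from no noise. If $\gamma$ and the initial price are unknown, the threshold moves up to order $(\log n)^{-1/2}$, and we find its path-dependent constant.

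## 1. Introduction

Two descriptions of measurement error are common in the analysis of high-frequency prices. One is additive noise, studied by Gloter and Jacod [5], Zhang *et al.* [15] and Jacod *et al.* [8], among many others. The other is rounding, studied by Jacod [6], Delattre and Jacod [3], Rosenbaum [14] and Li and Mykland [10]. Estimators for the two errors together are proposed by Li *et al.* [11].

Li and Mykland [9] considered noise followed by rounding to a tick $\alpha$ that does not shrink with the sample size. We take their model with constant volatility:

$$X_t=x_0+\sigma W_t,\qquad Z_i=X_{i/n}+\gamma\eta_i,\qquad Y_i=\log\alpha\vee\log\big((e^{Z_i})^{(\alpha)}\big),\quad 1\le i\le n. \tag{1}$$

Here $W$ is a Brownian motion, the $\eta_i$ are independent standard normal variables independent of $W$, and $s^{(\alpha)}$ is the multiple of $\alpha$ nearest to $s$. Only $Y=(Y_1,\dots,Y_n)$ is observed.

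The two ends of this model behave very differently. For fixed $\gamma>0$, the two scales realized volatility (TSRV) aims at the quadratic variation of $f(X)$, where $f(x)=\mathrm E(Y_i\mid X_{i/n}=x)$ [9]. Pre-averaging estimates that quantity at rate $n^{-1/4}$ [8]. For $\gamma=0$, realized volatility leads to local times [6], and integrated volatility cannot be recovered [8, 14].

Theorem 2 of [9] shows that $\langle f(X),f(X)\rangle$ grows like $1/\gamma$ on the way from one end to the other. This leaves open whether the data lose their information about $\sigma$ at the same time, or whether a better estimator could retain it. We know of no earlier minimax result for a fixed tick and vanishing $\gamma$.

In Section 2 we settle the question for known $\gamma$. On paths that reach a rounding boundary, nothing is lost in rate until $\gamma$ is as small as one increment of $X$, that is, of order $n^{-1/2}$. Consistent estimation remains possible for still smaller noise, and ends at $n^{-5/8}$. In Section 3 we show that this depends heavily on knowing $\gamma$. When $\gamma$ is unknown, no polynomially small amount of noise suffices.

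That noise can help a quantizer is familiar from dithering; see Rapp *et al.* [13] for the estimation of a mean. Our estimator draws on pre-averaging [8] and on the approximation of local time by crossings, for which see Azaïs [1] and Jacod [7]. The lower bound uses a localized Gaussian integration by parts, a device also found in Fournié *et al.* [4]. It also borrows from Bibinger *et al.* [2] the idea of revealing the latent process at selected times and working with the bridges in between.

## 2. The optimal rate when the noise level is known

### 2.1. Setup

Let $\sigma\in\Theta=[\sigma_-,\sigma_+]$, where $0<\sigma_-<\sigma_+$, and let $0\le\gamma\le1$. The *rounding boundaries* are

$$b_k=\log((k+\tfrac12)\alpha),\quad k\ge1,\qquad \mathcal B=\{b_1,b_2,\dots\}.$$

Observing $Y_i$ amounts to observing on which side of each $b_k$ the variable $Z_i$ lies.

We write $\mathbb P_{\sigma,\gamma}$, or $\mathbb P_{x_0,\sigma,\gamma}$, for the joint law of $(X,Y)$, and $P_{\sigma,\gamma}$ for the law of $Y$. The total variation distance is $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ may change from line to line. They may depend on $\alpha$, $x_0$ and $\Theta$, but not on $n$ or $\gamma$.

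**Definition 1.** *An estimator $\hat\sigma_n$ is consistent on an event $E$ if $\mathbb P(|\hat\sigma_n-\sigma|>\varepsilon,\ E)\to0$ for every $\varepsilon>0$.*

The relevant event in this section is

$$H=\{X_t\in\mathcal B\text{ for some }t\in[0,1]\}.$$

Its probability is bounded away from zero on $\Theta$, and equals one if $x_0\in\mathcal B$. A restriction to $H$ is unavoidable: if $\gamma\sqrt{\log n}\to0$, then outside $H$ the observed price never moves, except with vanishing probability.

Finally, put $r_n(0)=1$ and

$$r_n(\gamma)=\min\big\{1,\ \max(n^{-1/4},\,n^{-5/4}\gamma^{-2})\big\},\qquad\gamma>0. \tag{2}$$

### 2.2. A lower bound for all estimators

**Theorem 1.** *In model (1), for every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$,*

$$\inf_{0\le\gamma\le1}\ \inf_{\hat\sigma}\ \sup_{\sigma\in\Theta}\ \mathbb P_{\sigma,\gamma}\big(|\hat\sigma-\sigma|\ge c\,r_n(\gamma)\big)\ge1-\varepsilon .$$

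*The estimator $\hat\sigma$ may use the values of $\gamma$ and $x_0$.*

Since $\varepsilon$ is arbitrary, the bound is not caused by paths that avoid the boundaries. An error of this size occurs on $H$ with probability at least $\mathbb P_{\sigma,\gamma}(H)-\varepsilon$.

### 2.3. An estimator that attains the bound

Let $K_0\ge2$ be a large integer, depending only on $\sigma_+$ and chosen in Lemma 3. Set $K=\lfloor\gamma\sqrt n\rfloor$ if $\gamma\sqrt n\ge K_0$, and $K=1$ otherwise. Divide the sample into blocks of $4K$ observations, and discard an incomplete last block. Block $j\ge0$ covers the time interval $(jh,(j+1)h]$, where $h=4K/n$.

Given a block and a boundary $b$, let $\hat p_1,\dots,\hat p_4$ be the proportions of indices with $Z_i>b$ in the four quarters of the block. These are functions of the data. Define

$$U=K(\hat p_4-\hat p_1)(\hat p_3-\hat p_2),\qquad V=\psi\Big(\frac{\hat p_2+\hat p_3}{2}\Big),\qquad \psi(p)=\varphi(\Phi^{-1}(p))^2, \tag{3}$$

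with $\psi(0)=\psi(1)=0$. Since $\psi'(\Phi(u))=-2u\varphi(u)$, the function $\psi$ is 1-Lipschitz.

Write $\mathrm E_x$ for expectation when $X$ equals $x$ at the start of the block. For a block variable $G$, put

$$\mu_G(\sigma)=\int_{\mathbb R}\mathrm E_xG\,\mathrm dx,\qquad\text{and let}\qquad \kappa(\sigma)=\mu_U(\sigma)/\mu_V(\sigma).$$

The function $\kappa$ is determined by $n$ and $\gamma$, and does not depend on $b$.

Let $\bar U$ and $\bar V$ be the sums of $U$ and $V$ over all blocks and boundaries, where $b_k$ has weight $c_k=\log^2((k+1)/k)$. These are the weights that appear in [9], but any positive summable weights would do. Let $\hat\sigma_n$ be the smallest minimizer of $|\bar U-\kappa(\sigma)\bar V|$ over $\Theta$. It uses $\gamma$ but not $x_0$.

**Theorem 2.** *In model (1), for every $\varepsilon>0$ there is $C$ such that, for all sufficiently large $n$,*

$$\sup_{0\le\gamma\le1}\ \sup_{\sigma\in\Theta}\ \mathbb P_{\sigma,\gamma}\big(|\hat\sigma_n-\sigma|>C\,r_n(\gamma),\ H\big)\le\varepsilon .$$

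**Corollary 1.** *Let $\gamma=\gamma_n\in[0,1]$ be known. An estimator that is consistent on $H$ for every $\sigma\in\Theta$ exists if and only if $n^{5/8}\gamma_n\to\infty$. If $n^{5/8}\gamma_n\to0$, then $\sup_{\sigma\in\Theta}\|P_{\sigma,\gamma_n}-P_{\sigma,0}\|\to0$.*

Thus, on $H$, there are three regimes.

- For $n^{-1/2}\le\gamma\le1$, the optimal rate is $n^{-1/4}$. It does not deteriorate as $\gamma$ decreases, although $\langle f(X),f(X)\rangle$ diverges.
- For $n^{-5/8}\ll\gamma\le n^{-1/2}$, the optimal rate is $n^{-5/4}\gamma^{-2}$, so more noise gives better estimates.
- For $\gamma\ll n^{-5/8}$, the data are asymptotically indistinguishable from purely rounded prices.

For comparison, the optimal rate without rounding is $\max(n^{-1/2},\gamma^{1/2}n^{-1/4})$ [5], and there less noise never hurts.

### 2.4. Comparison with the limits for TSRV

Let $s_m=(m\sigma^2/n+2\gamma^2)^{1/2}$ and $I_i=1\{Z_i>b\}$. For $m\ge1$, Fubini's theorem gives

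$$\int \mathrm E_x(I_{i+m}-I_i)^2\,\mathrm dx=\mathrm E|Z_{i+m}-Z_i|=\sqrt{2/\pi}\;s_m. \tag{4}$$

This identity also accounts for the correspondence $\gamma^{-2}\approx8\bar n/\sigma^2$ that is left unexplained in equation (30) of [9]. There $\bar n\approx n/m$, with $m$ the slow scale of TSRV. By (4), the contrast $(n/m)\{(I_{i+m}-I_i)^2-(I_{i+1}-I_i)^2\}$ has integrated mean

$$\sigma^2\Big(1-\frac1m\Big)\frac{\sqrt{2/\pi}}{s_m+s_1}.$$

The last fraction is asymptotic to $1/(2\sqrt\pi\gamma)$ when $\gamma^2\gg m/n$. It is asymptotic to $\sqrt{2\bar n/\pi}/\sigma$ when $\gamma=0$ and $m\to\infty$. These are the coefficients of local time in Theorems 2 and 3 of [9]. The correspondence thus compares the two extreme forms, $\sqrt8\,\gamma$ and $\sigma/\sqrt{\bar n}$, of the single length $s_m+s_1$.

### 2.5. Proof of Theorem 1

We need three comparisons of laws. The first changes $\gamma$ alone, the second rescales $\sigma$ and $\gamma$ together, and the third changes $\sigma$ alone. The following lemma controls sums over the infinitely many boundaries.

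**Lemma 1.** *If $\zeta$ is normal with mean $x_0$ and standard deviation $0<s\le2(\sigma_++1)$, then for measurable $w\ge0$,*

$$\sum_k\mathrm E\,w(\zeta-b_k)\le\frac Cs\int w(y)e^{2|y|}\,\mathrm dy .$$

**Proof.** The density of $\zeta$ at $z$ is at most $Cs^{-1}e^{-2z}$, and $\sum_ke^{-2b_k}<\infty$. $\square$

**Proposition 1.** *For $\sigma\in\Theta$ and $\gamma,\gamma'\in[0,1]$,*

$$\|P_{\sigma,\gamma}-P_{\sigma,\gamma'}\|\le Cn^{5/4}|\gamma^2-\gamma'^2| .$$

**Proof.** Put $v=\gamma^2$. The vector $Z$ has a Gaussian density $p_v$ with covariance $\Sigma_0+vI$, where

$$z^\top\Sigma_0^{-1}z=\frac n{\sigma^2}\sum_{i=1}^n(z_i-z_{i-1})^2,\qquad z_0=0 .$$

Hence $\Omega=(\Sigma_0+vI)^{-1}$ has operator norm at most $4n/\sigma^2$. With $\nu(z)=\Omega(z-x_0\mathbf 1)$, the heat equation reads

$$\partial_vp_v=\tfrac12\Delta p_v=-\tfrac12\operatorname{div}(\nu p_v).$$

We localize the vector field $\nu$ near the boundaries. Let

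$$\chi(x)=\big(1-\sqrt n\operatorname{dist}(x,\mathcal B)\big)_+,\qquad F_i(z)=\chi(z_i)\nu_i(z).$$

Each value $y$ of $Y$ corresponds to a box in $\mathbb R^n$ whose sides have endpoints in $\mathcal B\cup\{-\infty\}$. The function $(\nu_i-F_i)p_v$ vanishes at both ends of the $i$th side. So $\operatorname{div}((\nu-F)p_v)$ integrates to zero over the box, and

$$\partial_v\mathbb P(Y=y)=\tfrac12\mathrm E\big(1\{Y=y\}\,S\big),\qquad S=(\nu\cdot F-\operatorname{div}F)(Z). \tag{5}$$

The field $F$ is locally Lipschitz, and it and its gradient grow at most linearly. The second moment formula for the Gaussian divergence ([12], Proposition 1.3.1) therefore applies, and states that

$$\mathrm ES^2=\mathrm E\,F^\top\Omega F+\mathrm E\sum_{i,j}\partial_iF_j\,\partial_jF_i .$$

The last sum is at most $\sum_i|\nabla F_i|^2$. Almost everywhere, $\nabla F_i=\chi(z_i)\Omega e_i+\chi'(z_i)\nu_ie_i$, with $e_i$ the $i$th unit vector. It follows that

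$$\mathrm ES^2\le C\sum_{i=1}^n\mathrm E\Big[\big(n^2+n\,\nu_i(Z)^2\big)\,1\{\operatorname{dist}(Z_i,\mathcal B)\le n^{-1/2}\}\Big].$$

We have $\operatorname{Var}\nu_i(Z)=\Omega_{ii}\le Cn$, $\operatorname{Cov}(\nu_i(Z),Z_i)=1$ and $\operatorname{Var}Z_i\ge\sigma_-^2i/n$. If $\zeta_i$ denotes $Z_i$ standardized, Gaussian regression gives

$$\mathrm E(\nu_i(Z)^2\mid Z_i)\le Cn(1+\zeta_i^2).$$

Since $(1+u^2)\varphi(u)\le C\varphi(u/2)$, the factor $1+\zeta_i^2$ can be absorbed by doubling the standard deviation of $Z_i$. Lemma 1 then yields

$$\mathrm ES^2\le Cn^2\sum_{i=1}^n\frac{n^{-1/2}}{(i/n)^{1/2}}\le Cn^{5/2}.$$

By (5), $\sum_y|\partial_v\mathbb P(Y=y)|\le Cn^{5/4}$. Integration in $v$ completes the proof. $\square$

We state the second comparison in the generality needed in Section 3. Let $D(x)$ be the second smallest of the numbers $|x-b_k|$, $k\ge1$, counted with multiplicity, and let

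$$D_*=\min_{0\le t\le1}D(X_t). \tag{6}$$

The function $D$ is positive and 1-Lipschitz. In particular, $D_*>0$.

**Proposition 2.** *Fix $x_0$, $\sigma$ and $\varepsilon>0$, and suppose that $\bar\gamma_n\sqrt{2\log n}\to\rho\in[0,\infty)$. There are $c>0$, $n_0$, and points $x_\lambda$ with $|x_\lambda-x_0|\le\rho|\lambda-1|$, such that*

$$\mathbb P_{x_0,\sigma,\gamma}(Y\in A,\ D_*>\rho)\le\mathbb P_{x_\lambda,\lambda\sigma,\lambda\gamma}(Y\in A,\ D_*>\lambda\rho)+\varepsilon$$

*for all $|\lambda-1|\le c$, $n\ge n_0$, $\gamma\le\bar\gamma_n$ and all sets $A$. If $\rho=0$, this says that $\|P_{\sigma,\gamma}-P_{\lambda\sigma,\lambda\gamma}\|\le\varepsilon$.*

**Proof.** We dilate the path about whichever boundary it is near, and move the center of dilation while the path is far from all boundaries.

We may assume $D(x_0)>\rho$, since otherwise the left side is zero. Choose a compact interval $J\ni x_0$ inside $\{D>\rho\}$, large enough that

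$$\mathbb P(D_*>\rho,\ X[0,1]\not\subset J)\le\varepsilon/4 .$$

Choose $\delta>0$ with $D>\rho+4\delta$ on $J$. The sets

$$J_k=\{x\in J:|x-b_k|\le\rho+3\delta\}$$

are disjoint, and only finitely many are nonempty. After decreasing $\delta$, we have $x_0\in J_k$ only if $|x_0-b_k|\le\rho$.

Define a bounded function $\theta$ by $\theta=b_k$ on $J_k$ and $\theta=x_0$ elsewhere. Set $X_t=x_0$ for $t<0$. Choose $t_0>0$ so small that, with probability at least $1-\varepsilon/4$,

$$|X_t-X_s|\le\delta\quad\text{whenever }s,t\le1,\ |t-s|\le t_0. \tag{7}$$

Now let

$$M_t=\frac1{t_0}\int_{t-t_0}^t\theta(X_s)\,\mathrm ds,\qquad X'_t=M_t+\lambda(X_t-M_t),\qquad Z'_i=X'_{i/n}+\lambda\gamma\eta_i,$$

and obtain $Y'$ from $Z'$ as in (1). The starting point $x_\lambda=X_0'=x_0+(\lambda-1)(x_0-\theta(x_0))$ satisfies the stated bound.

Let $E$ be the event that $X[0,1]\subset J$, that (7) holds, and that $\max_i\gamma|\eta_i|\le\rho+\delta$. Since $\mathbb P(\max_i|\eta_i|>\sqrt{2\log n})\to0$, we have $\mathbb P(\{D_*>\rho\}\setminus E)\le3\varepsilon/4$ for large $n$.

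On $E$, the quantities $X_t-M_t$ and $Z_i-M_{i/n}$ are bounded by a constant. So for $\lambda$ close enough to 1, we have on $E$

$$|X_t'-X_t|<\delta,\qquad|Z'_i-Z_i|<\delta,\qquad\min_tD(X_t')>\rho+3\delta\ge\lambda\rho .$$

We claim that $Y'=Y$ on $E$. Fix $i$ and $k$. If $|X_{i/n}-b_k|\le\rho+2\delta$, then (7) gives $M_{i/n}=b_k$, so that $Z_i'-b_k=\lambda(Z_i-b_k)$. Otherwise $|Z_i-b_k|>\delta>|Z_i'-Z_i|$. In both cases $Z_i$ and $Z_i'$ lie on the same side of $b_k$, which proves the claim.

Finally,

$$X'_t=x_\lambda+\lambda\sigma\Big(W_t-\int_0^t\beta_s\,\mathrm ds\Big),\qquad\beta_t=\frac{\lambda-1}{\lambda\sigma t_0}\big(\theta(X_t)-\theta(X_{t-t_0})\big).$$

The process $\beta$ is adapted and bounded by a constant times $|\lambda-1|$. Consider the measure with density $\exp(\int_0^1\beta\,\mathrm dW-\frac12\int_0^1\beta^2\mathrm dt)$. By Girsanov's theorem, $(X',Y')$ has law $\mathbb P_{x_\lambda,\lambda\sigma,\lambda\gamma}$ under this measure. By Pinsker's inequality, the measure is within $\frac12\sup|\beta|$ of the original one in total variation. This is at most $\varepsilon/4$ when $c$ is small, and the result follows. $\square$

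**Proposition 3.** *For $n^{-1/2}\le\gamma\le1$ and $\sigma,\sigma'\in\Theta$,*

$$\|P_{\sigma,\gamma}-P_{\sigma',\gamma}\|\le Cn^{1/4}|\sigma-\sigma'| .$$

**Proof.** Let $d(x)=\min(1,\operatorname{dist}(x,\mathcal B))$ and $\omega(x)=1+d(x)/\gamma$. Let $Q(x,y)=\mathbb P(Y_i=y\mid X_{i/n}=x)$, and let $\mathcal I(x)$ be the Fisher information of $Q(x,\cdot)$ for $x$.

For fixed $x$, the score of $Q$ is $\gamma^{-1}\mathrm E(\eta_i\mid Y_i)$. The variable $\eta_i1\{|\eta_i|<d(x)/\gamma\}$ has mean zero, and $Y_i$ is constant where it is nonzero. Its conditional mean given $Y_i$ is therefore zero, and

$$\mathcal I(x)\le\gamma^{-2}\,\mathrm E\big(\eta_i^21\{|\eta_i|\ge d(x)/\gamma\}\big)\le C\gamma^{-2}\omega(x)^{-3}. \tag{8}$$

Define random indices $0=i_0<\dots<i_N=n$ by

$$i_{j+1}=\min\{n,\ i_j+m(X_{i_j/n})\},\qquad m(x)=\lceil\gamma\sqrt n\,\omega(x)^{3/2}\rceil .$$

For $i_j<i\le i_{j+1}$, write $X_{i/n}$ as the linear interpolation of $X_{i_j/n}$ and $X_{i_{j+1}/n}$, plus $\sigma B_i$. Given the past at time $i_j/n$, these $B_i$ are values of a standard Brownian bridge, independent of the next endpoint.

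Reveal the endpoints and all the $B_i$ in addition to $Y$. With respect to a measure free of $\sigma$, the enlarged data have a density $q_\sigma$. It is the product of the normal transition densities of the endpoints and of the factors $Q(X_{i/n},Y_i)$. It is positive and smooth in $\sigma$, with logarithmic derivative

$$S_\sigma=\frac1\sigma\sum_{j<N}(\zeta_j^2-1)+\sum_{i=1}^nB_i\,\partial_x\log Q(X_{i/n},Y_i),$$

where the $\zeta_j$ are the standardized increments between endpoints. The first sum is a martingale stopped at a bounded time. The terms of the second are independent and centered given $X$. Hence

$$\mathrm ES_\sigma^2=\frac2{\sigma^2}\mathrm EN+\mathrm E\sum_{i=1}^nB_i^2\,\mathcal I(X_{i/n}). \tag{9}$$

Consider one segment between endpoints, conditionally on the past. Let $x$ be its initial value and put $\omega=\omega(x)$. Since $\gamma\sqrt n\ge1$, we have $m(x)\le2\gamma\sqrt n\,\omega^{3/2}$, and the duration of the segment is at most $2\gamma^2\omega^{3/2}$. For $t$ in the segment and $p\ge1$, it follows that

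$$\mathrm E|\omega(X_t)-\omega|^p\le\gamma^{-p}\,\mathrm E|X_t-x|^p\le C_p\,\omega^{3p/4}. \tag{10}$$

Taking $p=24$ gives $\mathbb P(\omega(X_t)<\omega/2)\le C\omega^{-6}$. As $\omega(X_t)\ge1$, this implies $\mathrm E\,\omega(X_t)^{-6}\le C\omega^{-6}$. By (8) and the Cauchy–Schwarz inequality, the segment contributes at most

$$C\,m(x)\cdot\frac{m(x)}n\cdot\gamma^{-2}\omega^{-3}\le C$$

to the last term of (9). Thus $\mathrm ES_\sigma^2\le C\,\mathrm EN$.

It remains to count the segments. All except possibly the last have the full length $m(x)$, and whether a segment has full length is known at its start. For such a segment, Jensen's inequality and (10) with $p=1$ give

$$\mathrm E\int_{\text{segment}}\omega(X_t)^{-3/2}\,\mathrm dt\ge c\,\frac{m(x)}n\,\omega^{-3/2}\ge c\gamma n^{-1/2}.$$

On the other hand,

$$\omega(x)^{-3/2}\le\gamma^{3/2}+\sum_k\big(1+|x-b_k|/\gamma\big)^{-3/2}1\{|x-b_k|\le1\}.$$

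So Lemma 1 gives, unconditionally, $\mathrm E\int_0^1\omega(X_t)^{-3/2}\mathrm dt\le C\gamma$. Comparing the two bounds, we obtain $\mathrm EN\le C\sqrt n$.

Therefore $\int|\partial_\sigma q_\sigma|=\mathrm E|S_\sigma|\le Cn^{1/4}$. Integration in $\sigma$ bounds the distance between the laws of the enlarged data, and hence between the laws of $Y$. $\square$

**Proof of Theorem 1.** Fix $\sigma=\sigma_-$. We claim that there is $c_1\in(0,\sigma_+-\sigma_-]$ such that, for large $n$ and all $\gamma\in[0,1]$,

$$\|P_{\sigma,\gamma}-P_{\sigma',\gamma}\|\le\varepsilon/2\qquad\text{whenever }0\le\sigma'-\sigma\le c_1r_n(\gamma). \tag{11}$$

For $\gamma\ge n^{-1/2}$, this follows from Proposition 3. For $\gamma<n^{-1/2}$, put $\lambda=\sigma'/\sigma$ and write

$$\|P_{\sigma,\gamma}-P_{\sigma',\gamma}\|\le\|P_{\sigma,\gamma}-P_{\lambda\sigma,\lambda\gamma}\|+\|P_{\sigma',\lambda\gamma}-P_{\sigma',\gamma}\| .$$

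For small $c_1$, the first term is at most $\varepsilon/4$, by Proposition 2 with $\bar\gamma_n=n^{-1/2}$. By Proposition 1, the second is at most $Cc_1n^{5/4}\gamma^2r_n(\gamma)\le Cc_1$. This proves (11).

Take an integer $L\ge2/\varepsilon$ and a number $0<r\le r_n(\gamma)$. Set $\sigma_j=\sigma+jc_1r/L$ for $1\le j\le L$. The events $\{|\hat\sigma-\sigma_j|<c_1r/(2L)\}$ are disjoint, so one of them has $P_{\sigma,\gamma}$-probability at most $\varepsilon/2$. By (11),

$$\max_{1\le j\le L}\ \mathbb P_{\sigma_j,\gamma}\big(|\hat\sigma-\sigma_j|\ge c_1r/(2L)\big)\ge1-\varepsilon. \tag{12}$$

The choice $r=r_n(\gamma)$ gives the theorem. $\square$

### 2.6. Proofs of Theorem 2 and Corollary 1

Let $\tau=\max(\gamma,n^{-1/2})$. Since $1\le\tau\sqrt n/K\le K_0$, we have

$$K/4\le\tau^2/h\le CK,\qquad \sqrt n/4\le\tau/h\le C\sqrt n. \tag{13}$$

Fix a boundary $b$. We compare $U$ and $V$ with the unobserved block variable

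$$R=\frac1h\int_{\text{block}}\varphi\Big(\frac{X_t-b}\tau\Big)^2\mathrm dt,\qquad\text{for which }\mu_R=\frac{\tau}{2\sqrt\pi}.$$

Put $w(x)=e^{-|x-b|/\tau}$. The constants in the next three lemmas do not depend on $b$.

**Lemma 2.** *Let $m_U=\sigma^2K^2/(n\tau^2)$ and $m_V=m_R=1$. For $G\in\{U,V,R\}$,*

$$\mathrm E_xG^2\le Cw(x)^2,\qquad\Big|\mathrm E_xG-m_G\,\varphi\Big(\frac{x-b}\tau\Big)^2\Big|\le CK^{-1/2}w(x).$$

**Proof.** Let the block start at time 0. Put $u=(x-b)/\tau$, $\xi_t=(X_t-x)/\tau$ and $M=\sup_{t\le h}|\xi_t|$. By (13),

$$\mathrm E(M^pe^{qM})\le C_{p,q}K^{-p/2},\qquad p,q\ge0 .$$

On $[u-M,u+M]$, the functions $\Phi(1-\Phi)$, $\varphi$, $|\varphi'|$ and $|(\varphi^2)'|$ are all bounded by $\Xi=Ce^{2M}w(x)^2$. In particular, $|R-\varphi(u)^2|\le\Xi M$, which proves both claims for $R$.

Suppose $K=1$. Then $U$ and $V$ are bounded, and they vanish unless $Z_2$ and $Z_3$ lie on opposite sides of $b$. This has probability at most $Ce^{-cu^2}\le Cw(x)^2$. The first claim follows, and for $K=1$ it implies the second.

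Suppose $K>1$, so that $\tau=\gamma$. Given $X$, the $\hat p_l$ are independent, with variances at most $\Xi/K$. Their conditional means $p_l$ satisfy

$$|p_l-\Phi(u)|\le\Xi M,\qquad|p_l-\Phi(u)-\varphi(u)\bar\xi_l|\le\Xi M^2,$$

where $\bar\xi_l$ is the average of $\xi_{i/n}$ over the $l$th quarter. Since $\psi$ is Lipschitz and $\psi(\Phi(u))=\varphi(u)^2$,

$$\mathrm E_x(V-\varphi(u)^2)^2\le C\,\mathrm E(\Xi/K+\Xi^2M^2)\le Cw(x)^2/K .$$

This proves both claims for $V$.

For $U$, conditional independence gives $\mathrm E(U^2\mid X)\le CK^2(\Xi^2M^2+\Xi/K)^2$, which proves the first claim. It also gives

$$\mathrm E(U\mid X)=K(p_4-p_1)(p_3-p_2)=K\varphi(u)^2(\bar\xi_4-\bar\xi_1)(\bar\xi_3-\bar\xi_2)+O(K\Xi^2M^3).$$

For $i_1<i_2<i_3<i_4$, the covariance of $\xi_{i_4/n}-\xi_{i_1/n}$ and $\xi_{i_3/n}-\xi_{i_2/n}$ is $\sigma^2(i_3-i_2)/(n\tau^2)$. The average of $i_3-i_2$ over the two middle quarters is $K$. Taking expectations proves the second claim. $\square$

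**Lemma 3.** *If $K_0$ is large enough, depending only on $\sigma_+$, then $\mu_V\ge c\tau$ and $0<\kappa\le C$ on $\Theta$, and*

$$|\kappa(\sigma)-\kappa(\sigma')|\ge c\min(1,n\gamma^2)\,|\sigma-\sigma'|,\qquad\sigma,\sigma'\in\Theta .$$

**Proof.** For real numbers $y_1,\dots,y_4$,

$$2(y_4-y_1)(y_3-y_2)=(y_4-y_2)^2+(y_3-y_1)^2-(y_4-y_3)^2-(y_2-y_1)^2 .$$

Apply this to one indicator from each quarter, and use (4). With $\iota$ the difference of two independent uniform variables on $\{1,\dots,K\}$, we obtain

$$\mu_U(\sigma)=\sqrt{\tfrac2\pi}\,K\,\mathrm E(s_{2K+\iota}-s_{K+\iota})=\sqrt{\tfrac2\pi}\;\mathrm E\,\frac{K^2\sigma^2/n}{s_{2K+\iota}+s_{K+\iota}}. \tag{14}$$

If $K=1$, then $V=(I_3-I_2)^2/(2\pi)$. Thus $\mu_V=\sqrt{2/\pi}\,s_1/(2\pi)\ge c\tau$, and

$$\kappa(\sigma)=2\pi\Big(\frac{s_2}{s_1}-1\Big)=2\pi\bigg(\sqrt{2-\frac{2n\gamma^2}{\sigma^2+2n\gamma^2}}-1\bigg).$$

Since $n\gamma^2\le K_0^2$, the derivative of $\kappa$ on $\Theta$ is at least $cn\gamma^2$.

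Now let $K\ge K_0$. Using the same $W$ and $\eta$ for two volatilities $\sigma,\sigma'\ge0$ changes $Z_i$ by $(\sigma-\sigma')W_{i/n}$. The set of starting points $x$ for which $I_i$ changes has length $|\sigma-\sigma'||W_{i/n}|$. As $\psi$ is 1-Lipschitz,

$$|\mu_V(\sigma)-\mu_V(\sigma')|\le\sqrt h\,|\sigma-\sigma'|\le2\gamma K^{-1/2}|\sigma-\sigma'| .$$

The number $\mu_V(0)/\gamma$ depends only on $K$. By the law of large numbers and Fatou's lemma, its lower limit as $K\to\infty$ is at least $\int\varphi^2>1/4$. We can therefore choose $K_0$ so that, on $\Theta$, $\mu_V\ge\gamma/5$ and $\log\mu_V$ has Lipschitz constant at most $1/(2\sigma_+)$.

Each $s_m/\sigma$ is nonincreasing in $\sigma$, so $\mu_U(\sigma)/\sigma$ is nondecreasing by (14). Hence $\log\kappa$ increases with slope at least $1/(2\sigma_+)$.

Finally, (14) gives $c\gamma\le\mu_U\le C\gamma$, and Lemma 2 gives $\mu_V\le C\gamma$. Thus $c\le\kappa\le C$, and the result follows. $\square$

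**Lemma 4.** *Let $G_j$ be the value of a block variable $G$ on block $j$, and put $g(x)=\mathrm E_xG$. Suppose that $\mathrm E_xG^2\le Cw(x)^2$, $|g|\le CK^{-1/2}w$ and $\int g=0$. Then*

$$\mathrm E\Big(\sum_jG_j\Big)^2\le C\sqrt n .$$

**Proof.** Let $\varphi_t$ be the $N(0,\sigma^2t)$ density. We have $|\varphi_t'(x)|\le C|x|(t+x^2)^{-3/2}$. Comparison with an integral gives $\sum_{l\ge1}|\varphi'_{lh}(x)|\le C/h$ for all $x$. So $k_m=\sum_{l=1}^m\varphi_{lh}$ has Lipschitz constant $C/h$, for every $m\ge0$.

Put $\Gamma_m=k_m*g$. Since $\int g=0$,

$$\Gamma_m(x)=\int\big(k_m(x-y)-k_m(x-b)\big)g(y)\,\mathrm dy .$$

By (13), it follows that

$$\sup|\Gamma_m|\le\frac Ch\int|y-b||g(y)|\,\mathrm dy\le CK^{1/2},\qquad\operatorname{Lip}(\Gamma_m)\le\frac Ch\int|g|\le Ch^{-1/2}.$$

Suppose that $m+1$ blocks follow block $j$. By the Markov property, the conditional mean of $\sum_{l>j}G_l$ at the end of block $j$ is $(g+\Gamma_m)(X_{(j+1)h})$. Adding and subtracting $\Gamma_m(x)$, we find

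$$\big|\mathrm E_x\big[G\,(g+\Gamma_m)(X_h)\big]\big|\le|g(x)\Gamma_m(x)|+(\mathrm E_xG^2)^{1/2}\big(\sup|g|+\sigma\sqrt h\operatorname{Lip}(\Gamma_m)\big)\le Cw(x).$$

The diagonal terms obey the same bound. Therefore

$$\mathrm E\Big(\sum_jG_j\Big)^2\le C\sum_j\mathrm E\,w(X_{jh})\le C\Big(1+\sum_{1\le j\le1/h}\frac\tau{\sqrt{jh}}\Big)\le C\Big(1+\frac\tau h\Big)\le C\sqrt n.\qquad\square$$

**Proof of Theorem 2.** Let $G\in\{U,V\}$. Integrating the second bound of Lemma 2 gives $\mu_G/\mu_R=m_G+O(K^{-1/2})$. Hence $G-(\mu_G/\mu_R)R$ satisfies the hypotheses of Lemma 4.

Define $\bar R$ in the same way as $\bar U$. Since $\sum_kc_k<\infty$, Minkowski's inequality gives

$$\bar U=\frac{\mu_U}{\mu_R}\bar R+O_{L^2}(n^{1/4}),\qquad\bar V=\frac{\mu_V}{\mu_R}\bar R+O_{L^2}(n^{1/4}), \tag{15}$$

uniformly in $\sigma$ and $\gamma$. By Lemma 3 and the definition of $\hat\sigma_n$,

$$c\min(1,n\gamma^2)\,|\hat\sigma_n-\sigma|\,\bar V\le2|\bar U-\kappa(\sigma)\bar V|=O_{L^2}(n^{1/4}). \tag{16}$$

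It remains to bound $\bar V$ from below on $H$. Let $T_0$ be the first time that $X$ hits $\mathcal B$. The law of $\sigma^2T_0$ does not depend on $\sigma$ and has no atom in $(0,\infty)$. We can thus choose $t_0>0$ with $\mathbb P(1-2t_0<T_0\le1)\le\varepsilon/3$ for all $\sigma\in\Theta$.

For large $n$, the blocks cover $(0,1-t_0]$. The point $X_{T_0}$ is one of at most two boundaries, determined by $x_0$. On $\{T_0\le1-2t_0\}$, (13) therefore gives

$$\bar R\ge c\sqrt n\,\Lambda,\qquad\Lambda=\inf_{0<y\le1}\frac1y\int_0^{t_0}1\{|W_{T_0+t}-W_{T_0}|\le y/\sigma_+\}\,\mathrm dt .$$

By the strong Markov property, the law of $\Lambda$ does not depend on $n$, $\sigma$ or $\gamma$. Also $\Lambda>0$ almost surely. Indeed, the integral is positive and nondecreasing in $y$, and as $y\to0$ the ratio tends to a positive multiple of Brownian local time at zero.

By (15) and Lemma 3, there is consequently $c_2>0$ with $\mathbb P(\bar V<c_2\sqrt n,\ H)\le2\varepsilon/3$ for large $n$, uniformly in $\sigma$ and $\gamma$. The theorem follows from (16), Chebyshev's inequality and the trivial bound $|\hat\sigma_n-\sigma|\le\sigma_+$. $\square$

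**Proof of Corollary 1.** If $n^{5/8}\gamma_n\to\infty$, then $r_n(\gamma_n)\to0$ and Theorem 2 applies.

Otherwise $r_n(\gamma_n)\ge r>0$ along a subsequence. Use (12) with this fixed $r$ and with $\varepsilon<\inf_\Theta\mathbb P(H)$. The points $\sigma_j$ then do not depend on $n$, and one of them attains the maximum infinitely often. Consistency on $H$ fails at that point.

The last assertion is Proposition 1 with $\gamma'=0$. $\square$

## 3. When the noise level is unknown

### 3.1. Another threshold

A single boundary supplies no unit of length. In Section 2, the known value of $\gamma$ served as that unit. Without it, the natural unit is the distance between two boundaries, and using it requires the noise to reach both from the same latent price.

The largest of the $n$ errors is about $\gamma\sqrt{2\log n}$. This should be compared with $D_*$ in (6), the smallest distance along the path to the second nearest boundary.

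**Theorem 3.** *In model (1), suppose that $\gamma=\gamma_n$ and $\gamma_n\sqrt{2\log n}\to\rho\in[0,\infty)$.*

*(a) There is an estimator, depending only on $Y$, $n$ and $\alpha$, that is consistent on $\{D_*<\rho\}$.*

*(b) Suppose that $\mathbb P(D_*>\rho)>0$. For every $\lambda\ne1$ close enough to 1, there is $x_\lambda$ with $|x_\lambda-x_0|\le\rho|\lambda-1|$ such that no estimator is consistent both on $\{D_*>\rho\}$ under $(x_0,\sigma,\gamma_n)$ and on $\{D_*>\lambda\rho\}$ under $(x_\lambda,\lambda\sigma,\lambda\gamma_n)$.*

At the midpoint of a rounding interval of logarithmic width $\Delta$, we have $D=\Delta/2$. The critical noise level for that interval is therefore $\Delta/\sqrt{8\log n}$.

When $\gamma_n=o((\log n)^{-1/2})$, the events in (b) have probability one and $x_\lambda=x_0$. Consistency then fails even if $x_0$ is known and $\gamma_n$ is known to within any fixed positive relative error.

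### 3.2. Proof of Theorem 3

For (b), apply Proposition 2 with $\varepsilon<\mathbb P(D_*>\rho)$ and $A=\{|\hat\sigma-\sigma|<|\lambda-1|\sigma/2\}$. If $\hat\sigma$ were consistent in both cases, the left side of the inequality would tend to $\mathbb P(D_*>\rho)$ and the right side to $\varepsilon$. This is a contradiction.

For (a), we may assume $\rho>0$. Put $\ell=\log n$, $N=\lfloor\ell\rfloor$ and $m=\lfloor n\ell^{-6}\rfloor$. For $0\le j<N$, window $j$ consists of the first $m$ observations after time $j/N$.

Call a boundary *active* in a window if the number $r$ of the window's $Z_i$ below it satisfies $\ell^6\le r\le m-\ell^6$. Attach to it the value $q=\Phi^{-1}(r/m)$. Call the window *usable* if at least two boundaries are active. In that case, take the lowest two, $b<b'$, with values $q,q'$, and set

$$\hat X_j=\frac{bq'-b'q}{q'-q}.$$

Let $\mathcal J$ be the set of $j$ for which windows $j$ and $j+1$ are both usable, and define

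$$\tilde\sigma_n^2=\frac N{|\mathcal J|}\sum_{j\in\mathcal J}(\hat X_{j+1}-\hat X_j)^2 .$$

Fractions with denominator zero are set to zero.

Let $\eta_{(r)}$ and $Z_{(r)}$ denote order statistics within a window, and put $\tilde r=\min(r,m-r)$. For $\tilde r\ge\ell^6/2$, the binomial Chernoff bound gives

$$\mathbb P\big(|\Phi(\eta_{(r)})-r/m|>\ell^{-2}\tilde r/m\big)\le2e^{-c\ell^2}.$$

There are at most $n$ pairs $(j,r)$, so with probability tending to one none of these events occurs. With probability tending to one, we also have $|X_t-X_{j/N}|\le\ell^{-5/2}$ throughout every window $j$.

Now $(\Phi^{-1})'(p)\le C/\min(p,1-p)$ and $\gamma_n=O(\ell^{-1/2})$. So with probability tending to one,

$$Z_{(r)}=X_{j/N}+\gamma_n\Phi^{-1}(r/m)+O(\ell^{-5/2}), \tag{17}$$

uniformly in $j$ and in $\tilde r\ge\ell^6/2$. We draw two conclusions.

First, $\gamma_n\Phi^{-1}(\ell^6/m)\to-\rho$. The active boundaries are therefore those in an interval with endpoints $X_{j/N}\pm\rho+o(1)$. Fix $\delta>0$. By continuity of $X$, with probability tending to one and for all $j\le N-2$,

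$$1\{D(X_{j/N})<\rho-\delta\}\le1\{j\in\mathcal J\}\le1\{D(X_{j/N})<\rho+\delta\}. \tag{18}$$

Second, an active boundary lies between $Z_{(r)}$ and $Z_{(r+1)}$, so (17) gives $b=X_{j/N}+\gamma_nq+O(\ell^{-5/2})$. Here $\gamma_nq$ is bounded. The gaps $b'-b$ are bounded away from zero on $\{\sup_t|X_t|\le L\}$, for each $L$. Hence

$$\max_{j\text{ usable}}|\hat X_j-X_{j/N}|=O_P(\ell^{-5/2}). \tag{19}$$

For bounded continuous $g$, we have the standard limits in probability

$$\sum_jg(X_{j/N})(X_{(j+1)/N}-X_{j/N})^2\to\sigma^2\!\int_0^1g(X_t)\,\mathrm dt,\qquad\frac1N\sum_jg(X_{j/N})\to\int_0^1g(X_t)\,\mathrm dt .$$

The set $\{D=\rho\}$ is countable, so $X$ spends no time there. Approximate the outer indicators in (18) by continuous functions, let $\delta\to0$, and use (19). With $\Lambda_\rho=\int_0^11\{D(X_t)<\rho\}\,\mathrm dt$, this gives

$$\sum_{j\in\mathcal J}(\hat X_{j+1}-\hat X_j)^2\to_P\sigma^2\Lambda_\rho,\qquad|\mathcal J|/N\to_P\Lambda_\rho .$$

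On $\{D_*<\rho\}$, continuity of $D(X_t)$ implies $\Lambda_\rho>0$. Thus $\tilde\sigma_n$ is consistent on that event. $\square$

## 4. Conclusion

For constant volatility and known Gaussian noise, the divergence found in [9] can be avoided by changing the estimator. On paths that reach a rounding boundary, the latent volatility can be estimated at rate $n^{-1/4}$ down to noise of order $n^{-1/2}$, and consistently as long as $\gamma\gg n^{-5/8}$. No estimator improves on either statement. When the noise level and the initial price are unknown, the threshold is of order $(\log n)^{-1/2}$.

The lower bounds carry over to any larger model that contains (1), including stochastic volatility models. The matching upper bounds have been proved here only for constant volatility. The efficiency constants, and the borderline case $D_*=\rho$ in Theorem 3, remain open.
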